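# AN NP-HARD COMMODITY GRAPH OF BOUNDED FRACTIONALITY, AND WEIGHTED NODE DEMANDS IN EULERIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a fixed commodity graph without isolated vertices. The maximum multiflow problem for $H$ has optimal solutions with bounded denominators exactly when $H$ satisfies Karzanov's anticlique condition. Without this condition the integer problem is NP-hard in inner eulerian networks; with it, the complexity was known only in special cases.

We show that the condition does not ensure tractability. It holds for two triangles joined by an edge, yet for this graph the integer problem is NP-hard even if all capacities are even. We also determine the complexity of the maximum $1/k$-integral multiflow problem for every $H$ when $k$ is odd or divisible by 24.

We then put weights on the terminals. For anticlique-bipartite $H$, the fractional problem is to maximize a linear function over the intersection of two greedy-polyhedra. Sadli and Sebő conjectured that in eulerian graphs all vertices of this intersection come from integer multiflows. We disprove the conjecture and show that the integer problem is NP-hard with eight terminals and weights 0, 1. For inner eulerian networks and weights of arbitrary sign we classify all $H$. In the polynomial cases capacities are written in unary.

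## 1. Introduction

Let $G=(V,E)$ be an undirected graph with capacities $c:E\to\mathbf Z_+$. Let $H=(T,U)$ be a simple graph without isolated vertices on a set $T\subseteq V$ of *terminals*. A *multiflow* $\lambda$ assigns nonnegative numbers to the simple paths of $G$ whose ends are adjacent in $H$, so that the load of each edge $e$ is at most $c(e)$. Its *value* is the sum of these numbers, and $r_\lambda(s)$ is their sum over the paths with an end at $s$.

We write $\delta X$ for the set of edges with exactly one end in $X$. We call $c$ *inner eulerian* if $c(\delta x)$ is even for all $x\in V-T$, and *eulerian* if this holds for all $x\in V$. For a positive integer $k$ consider the problem $M(H,k)$:

(1) *given $G$ and $c$, maximize the value of a multiflow $\lambda$ for which $k\lambda$ is integral.*

Equivalently, all capacities are divisible by $k$ and $\lambda$ must be integral. We use the latter form in the proofs. In particular, $M(H,2)$ is a special case of the integer problem in eulerian networks. Throughout, $H$ and $k$ are fixed, capacities are written in unary, and complexity statements refer to deciding whether the optimum reaches a given number.

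An *anticlique* is an inclusion-maximal stable set of $H$. We call $H$ *anticlique-bipartite* if its anticliques can be divided into two families, each consisting of pairwise disjoint sets. Karzanov [Ka2] introduced the weaker condition

(P) *any three distinct, pairwise intersecting anticliques $A,B,C$ satisfy $A\cap B=B\cap C=C\cap A$.*

The following facts are known.

(i) If $H$ is complete multipartite, then $M(H,k)$ is polynomially solvable for all $k$. This is Mader's path packing problem [Ma]; see [Sch, Chapter 73] for algorithms.

(ii) If $H$ is anticlique-bipartite and $c$ is inner eulerian, then some maximum multiflow is integral [KL], and it can be found in polynomial time [Ka3, FKS].

(iii) If $H$ violates (P), then no fixed denominator suffices for maximum multiflows [Ka2]. If $H$ satisfies (P), then a $1/24$-integral maximum multiflow always exists [Hi2].

Lomonosov [Lom] notes that the integer problem in inner eulerian networks is NP-hard whenever (P) fails, and leaves its complexity under (P) open. The cases governed by cuts were reduced to $b$-matching in [IKL], and [Lom] gives a minimax theorem for the complement of $K_{2,r}$. In view of these results and (iii), one might expect (P) to be the boundary of tractability. Our main result, proved in Section 3, shows that it is not, unless P = NP.

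**Theorem 1.** *Suppose that some six vertices of $H$ induce a graph with exactly one perfect matching. Then $M(H,2)$ is NP-hard. Hence the maximum integer multiflow problem for $H$ is NP-hard in eulerian networks.*

Define the *dumbbell* to be the graph formed by two disjoint triangles and one edge between them. It has exactly one perfect matching. Its anticliques are the edges of its bipartite complement, so three pairwise intersecting anticliques meet in one common vertex. Thus the dumbbell satisfies (P). For this graph the best $1/24$-integral multiflow attains the linear programming optimum, while finding the best half-integral one is NP-hard. To our knowledge no NP-hard eulerian case satisfying (P) was known.

In Section 4 we treat other denominators.

**Theorem 2.** *(i) If $H$ violates (P), then $M(H,k)$ is NP-hard for every $k$.*

*(ii) If $H$ is not complete multipartite, then $M(H,k)$ is NP-hard for every odd $k$.*

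Assume P $\ne$ NP. Then Theorem 2 and the facts above give two complete classifications. For $k$ divisible by 24, $M(H,k)$ is polynomially solvable exactly when (P) holds. For odd $k$, it is polynomially solvable exactly when $H$ is complete multipartite. The case $k=1$ is known [EIS, HP], as is the hardness of half-integral multiflows when the commodity graph is part of the input [MP].

Our second subject is the problem $W(H)$:

(2) *given $G$, $c$ and $w:T\to\mathbf Z$, maximize $w\cdot r_\lambda$ over the integral multiflows $\lambda$.*

For every multiflow $\lambda$, the vector $r_\lambda$ lies in the *node-demand polytope* $Q$ of all $r\in\mathbf R^T_+$ such that

$$r(X\cap A)-r((X\cap T)-A)\le c(\delta X)\quad\text{for all }X\subseteq V\text{ and all anticliques }A. \tag{3}$$

Let $H$ be anticlique-bipartite and $c$ eulerian. Then every point of $Q$ comes from a fractional multiflow [FKS]. Moreover, $Q$ is the intersection of two greedy-polyhedra (bisubmodular polyhedra) given by even-valued functions, so its vertices are integral [Ka3]. For $w\equiv1$, Karzanov [Ka3] uses this structure to construct an integral multiflow attaining $\max\{w\cdot r:r\in Q\}$.

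Sadli and Sebő [SS, Conjecture 5] conjectured that every vertex of $Q$ comes from an integral multiflow. This would extend (ii), for eulerian $c$, to all weights. They also suggested that (2) might be solvable independently of the conjecture. Section 5 answers both questions negatively, the second one unless P = NP.

Two nonadjacent vertices are *twins* if they have the same neighbours. Let $H_8$ be the disjoint union of two stars $K_{1,3}$; it is anticlique-bipartite.

**Theorem 3.** *(i) For $H_8$ there is an eulerian network with 12 vertices and unit capacities in which some vertex of $Q$ comes from no integral multiflow.*

*(ii) Fix integers $a<b$ with $a+b>0$. Then $W(H_8)$ is NP-hard even if all capacities are even and all weights lie in $\{a,b\}$.*

*(iii) Suppose that $H$ is not complete multipartite. Then one can add two twins to each of two of its vertices so that, for the resulting graph $H'$, the problem $W(H')$ is NP-hard with even capacities and weights in $\{0,1,2\}$.*

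The hypothesis $a+b>0$ cannot be dropped. If $a+b\le0$, paths with an end of weight $a$ can be discarded, and the eulerian problem reduces to the unweighted one. Likewise (iii) fails for complete multipartite graphs, by the next theorem.

**Theorem 4.** *For inner eulerian capacities, $W(H)$ is polynomially solvable if $|T|\le5$ or $H$ is complete multipartite. For every other $H$ it is NP-hard, even with weights in $\{-1,1\}$.*

We do not prove a converse to Theorem 1. Thus the unweighted problem in eulerian networks is not completely classified here.

## 2. Acyclic networks

All our reductions use one network. Its tracks and gates follow Even, Itai and Shamir [EIS]. Balancing it by an additional commodity, and using acyclicity to pass to an undirected graph, are ideas of Vygen [Vy]. We choose the numbers so that one unit of flow is decisive although all capacities are divisible by $k$.

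By a *flow* in a digraph we mean any integer function $f$ on the arcs; a negative value represents flow against the arc. Let $\operatorname{div}f(x)$ be the sum of $f$ over the arcs leaving $x$ minus its sum over the arcs entering $x$. Let $\chi_x$ be the unit vector of $x$. In an acyclic digraph, a nonnegative flow decomposes into directed paths from vertices of positive divergence to vertices of negative divergence. In particular, it vanishes if its divergence does.

Fix $k$, and let $\Phi$ be an instance of 3-SAT with $n$ variables and at least one clause. Repeat literals so that each clause has exactly $2k+1$ occurrences of literals. Construct a digraph with capacities $c$ as follows.

(a) Take vertices $u=v_0,v_1,\dots,v_n=v$. For each of the two literals of the $i$th variable, add a directed path from $v_{i-1}$ to $v_i$ with new inner vertices, called its *track*. For each occurrence of the literal, mark one arc of the track as a *gate*. Distinct gates have no common end, and no gate meets any $v_j$. All these arcs have capacity $k$.

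(b) Add a vertex $z$ and an arc of capacity $k$ from $z$ to the tail of each gate.

(c) Add a vertex $t_1$. For each clause $C$, add a vertex $z_C$, an arc of capacity $k$ from the head of each gate of $C$ to $z_C$, and an arc $z_Ct_1$ of capacity $k(2k-1)$.

(d) Add a vertex $s_1$ and an arc $s_1z$ whose capacity is the total capacity of the arcs $z_Ct_1$.

Sometimes we add one of two further parts.

The *bypass* is an extra track from $u$ to $v$ with $k$ gates. They are treated in (b)–(d) as the gates of an extra clause $C_0$, except that $z_{C_0}t_1$ has capacity $k$.

The *drain* consists of a vertex $z'$ and arcs $uz'$, $vz'$, $z't_1$, each of capacity $k(k-1)$. It is not counted in (d).

Finally, take new vertices $s_2,t_2$. At each earlier vertex $x\ne s_1,t_1$ add, if necessary, an arc $s_2x$ or $xt_2$ of such capacity that

$$\operatorname{div}c(u)=k,\qquad \operatorname{div}c(v)=-k,\qquad \operatorname{div}c(x)=0\ \text{ for }x\notin\{u,v,s_1,t_1,s_2,t_2\}. \tag{4}$$

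Denote the resulting network by $D$, and call its vertices other than $s_1,t_1,s_2,t_2$ *inner*. It is acyclic, $s_1,s_2$ are sources, and $t_1,t_2$ are sinks. Its capacities are divisible by $k$ and polynomially bounded.

Without the drain we have $c(\delta s_i)=c(\delta t_i)=:d_i$ for $i=1,2$. Both numbers are positive; for $d_2$, note that the tail of a gate needs an arc to $t_2$. Put $\kappa:=k$ if the bypass is present, and $\kappa:=1$ otherwise.

**Statement 5.** *If $\Phi$ is satisfiable, then there are nonnegative flows $f_1,f_3$, both zero on the drain, such that $f_1+f_3\le c$ and*

$$\operatorname{div}f_1=c(s_1z)(\chi_{s_1}-\chi_{t_1}),\qquad \operatorname{div}f_3=\kappa(\chi_u-\chi_v).$$

*Proof.* Fix a satisfying assignment. Let $f_3$ send one unit along the tracks of the false literals, and $k-1$ units along the bypass if it is present.

The flow $f_1$ uses paths that go from $s_1$ through $z$, one gate and the corresponding $z_C$ to $t_1$. In each clause it sends $k$ units through one gate of a true literal, and $k-1$ units through each of the other $2k$ gates. The total is $k(2k-1)$. It also sends one unit through each gate of the bypass. No capacity is exceeded. •

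**Statement 6.** *Let $f_1,f_2$ be flows with $|f_1|+|f_2|\le c$ such that:*

*(i) $\operatorname{div}f_1$ vanishes outside $\{s_1,t_1,u,v\}$, and $\operatorname{div}f_1(t_1)=\operatorname{div}c(t_1)$;*

*(ii) $\operatorname{div}(c-f_1-f_2)=\kappa(\chi_u-\chi_v)$.*

*If the bypass is present, assume also that some flow $f_3$ of divergence $\kappa(\chi_u-\chi_v)$ satisfies $|f_1|+|f_2|+|f_3|\le c$. Then $\Phi$ is satisfiable.*

*Proof.* We first obtain

$$f_1+f_2+f_3=c\ge|f_1|+|f_2|+|f_3|. \tag{5}$$

With the bypass, $c-f_1-f_2-f_3$ is a nonnegative flow of divergence zero, so it vanishes.

Without the bypass, put $f_3:=c-f_1-f_2$. This flow is nonnegative, so by (ii) it is the incidence vector of a directed path from $u$ to $v$. On each arc, $|f_1|+|f_2|$ is at most $c$ and has the parity of $f_1+f_2=c-f_3$. Hence it is at most $c-f_3$, and (5) holds again.

By (5), all three flows are nonnegative. Thus $f_3$ is the sum of $\kappa$ directed paths from $u$ to $v$. An arc leaving the union of the tracks leads to $z'$, $t_2$ or some $z_C$, and $v$ is unreachable from these vertices. So each of the paths is either the bypass or a sequence of $n$ tracks, one for each variable.

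By (i), $f_1$ fills all arcs entering $t_1$ and vanishes on the arcs leaving $s_2$. Therefore the amount that $f_1$ sends from the head of a gate $e$ to its vertex $z_C$ is at most

$$f_1(e)\le k-f_3(e).$$

If the bypass is present, then $z_{C_0}$ receives a positive amount, so not all $k$ paths of $f_3$ use the bypass. In either case some path of $f_3$ chooses one literal of each variable. Make these literals false. If all literals of a clause $C$ were false, then $z_C$ would receive at most

$$(2k+1)(k-1)=k(2k-1)-1$$

units of $f_1$, and the arc $z_Ct_1$ would not be filled. Hence the assignment satisfies $\Phi$. •

Below, $G$ is obtained from $D$ by forgetting directions and adding some vertices and edges. Terminals not mentioned in a construction are isolated in $G$. An integral multiflow is regarded as a family of paths with repetitions. When we orient some of its paths, their parts in $D$ define a flow in $D$.

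We say that $\lambda$ *saturates* a terminal $s$ if $r_\lambda(s)=c(\delta s)$. Then each edge at $s$ is filled by paths ending at $s$, and no path passes through $s$. A multiflow has value $\frac12\sum_{s\in T}c(\delta s)$ if and only if it saturates all terminals. So for Theorems 1 and 2 it suffices to show that an integral multiflow saturating all terminals exists if and only if $\Phi$ is satisfiable.

## 3. Six terminals

In this section we prove Theorem 1. Let $F$ be an induced subgraph of $H$ with six vertices and a unique perfect matching $L=\{s_1t_1,s_2t_2,s_3t_3\}$. We begin with the case in which the pairing of the terminals is forced by linear constraints.

**Statement 7.** *If $F$ is not the dumbbell, then $M(H,k)$ is NP-hard for every $k$.*

*Proof.* Each vertex of the fractional perfect matching polytope is supported on disjoint edges and odd circuits [Sch, Chapter 30]. On six vertices, a nonintegral one requires two disjoint triangles. If $F$ contains such triangles, then every perfect matching uses an edge between them, and distinct edges between them extend to distinct perfect matchings. Then $F$ is the dumbbell. Hence, under our hypothesis, the incidence vector $\chi_L$ is the only fractional perfect matching of $F$.

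Take $D$ with the bypass, and add edges $s_3u$ and $vt_3$ of capacity $d_3:=k$.

If $\Phi$ is satisfiable, take $f_1,f_3$ from Statement 5 and put $f_2:=c-f_1-f_3$. Then $f_2\ge0$ and $\operatorname{div}f_2=d_2(\chi_{s_2}-\chi_{t_2})$. Decomposing the three flows into paths, and extending those of $f_3$ by the new edges, we obtain a multiflow saturating all terminals.

Conversely, let an integral multiflow saturate all terminals. For each edge $st$ of $F$, let $g(st)$ be the number of its paths joining $s$ and $t$. Put $g_0(s_it_i):=d_i$, and $g_0:=0$ outside $L$. The functions $g$ and $g_0$ have equal sums at each vertex, and $g-g_0\ge0$ outside $L$. So $\chi_L+\varepsilon(g-g_0)$ is a fractional perfect matching for small $\varepsilon>0$, whence $g=g_0$.

Thus exactly $d_i$ paths join $s_i$ and $t_i$. Oriented from $s_i$ to $t_i$, they give flows $f_1,f_2,f_3$ as in Statement 6, and $\Phi$ is satisfiable. •

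For the dumbbell the pairing will be forced by parity. We need a part of the network in which each triangle has an odd number of path ends, although all capacities are even. The following device provides it. It is a piece of the familiar four-cycle example of a two-commodity problem with no integral solution.

**Definition.** Let $\alpha,\beta,\gamma$ be distinct terminals and $x,y$ nonterminal vertices. An *$(\alpha,\beta,\gamma)$-splitter with outlets $x,y$* consists of new vertices $p_1,p_2,p_3$ and the following edges, each of capacity 2:

$$\alpha p_1,\quad \beta p_2,\quad \gamma p_3,\quad xp_1,\quad p_1p_2,\quad p_2p_3,\quad p_3y.$$

**Statement 8.** *Let an integral multiflow saturate $\alpha,\beta,\gamma$ and have no path joining $\beta$ to $\alpha$ or to $\gamma$. Then the splitter is filled by one whole path $\alpha p_1p_2p_3\gamma$ and the four end segments*

$$\alpha p_1x,\qquad \beta p_2p_1x,\qquad \beta p_2p_3y,\qquad \gamma p_3y. \tag{6}$$

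*Proof.* Six path ends use the edges $\alpha p_1,\beta p_2,\gamma p_3$. Follow each from its terminal until it first leaves $\{p_1,p_2,p_3\}$. If it leaves for a terminal, it stops there, and so the path is $\alpha p_1p_2p_3\gamma$. Let $j$ be the number of copies of this path.

The other $6-2j$ segments use $xp_1$ or $p_3y$, so $6-2j\le4$. Each of the $j$ paths uses both $p_1p_2$ and $p_2p_3$, and each of the two segments from $\beta$ uses one of these edges. So $2j+2\le4$.

Hence $j=1$, and the segments from $\beta$ go in opposite directions. The edges $p_1p_2,p_2p_3$ are now full, which determines the segments from $\alpha$ and $\gamma$. Together these use all capacity of the splitter. •

We shall say that the splitter *delivers* $\alpha,\beta$ to $x$ and $\beta,\gamma$ to $y$.

**Proof of Theorem 1.** By Statement 7 we may assume that $F$ is the dumbbell, with triangles $\{s_1,t_1,s_3\}$, $\{s_2,t_2,t_3\}$ and the edge $s_3t_3$.

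Take $D$ for $k=2$, without bypass or drain. Add a nonterminal vertex $o$ and three splitters:

| $(\alpha,\beta,\gamma)$ | outlets $x,y$ | delivered to $x$ | delivered to $y$ |
|---|---|---|---|
| $(s_3,s_2,t_1)$ | $u,\ o$ | $s_3,\ s_2$ | $s_2,\ t_1$ |
| $(t_1,t_3,s_1)$ | $v,\ o$ | $t_1,\ t_3$ | $t_3,\ s_1$ |
| $(s_1,t_2,s_3)$ | $v,\ o$ | $s_1,\ t_2$ | $t_2,\ s_3$ |

In each row, $\alpha\gamma$ is an edge of $F$, and $\beta$ is adjacent to neither $\alpha$ nor $\gamma$. All capacities are even.

Suppose that an integral multiflow saturates all terminals. Statement 8 applies to each splitter. Consider the paths that meet an inner vertex of $D$. Each end of such a path either uses an edge of $D$ at a terminal or is one of the six segments delivered to $u$ and $v$. Hence these paths have:

- $d_1+1$ ends at each of $s_1,t_1$;
- $d_2+1$ ends at each of $s_2,t_2$;
- one end at each of $s_3,t_3$.

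The first triangle has $2d_1+3$ of these ends, an odd number. So one of the paths joins the two triangles, and it must join $s_3$ and $t_3$. This uses up the ends at $s_3$ and $t_3$. Every other path under consideration therefore joins $s_1$ to $t_1$, or $s_2$ to $t_2$.

Orient these paths from $s_i$ to $t_i$, and let $f_1,f_2$ be the resulting flows in $D$. The extra ends $s_1$ and $t_1$ are both delivered to $v$, while $s_2$ is delivered to $u$ and $t_2$ to $v$. Thus

$$\operatorname{div}f_1=d_1(\chi_{s_1}-\chi_{t_1}),\qquad \operatorname{div}f_2=d_2(\chi_{s_2}-\chi_{t_2})+\chi_u-\chi_v. \tag{7}$$

By (4), $\operatorname{div}(c-f_1-f_2)=\chi_u-\chi_v$. Statement 6 shows that $\Phi$ is satisfiable.

Conversely, let $\Phi$ be satisfiable. Take $f_1,f_3$ from Statement 5 and put $f_2:=c-f_1-f_3\ge0$. Then (7) holds. Decompose the three flows into paths, and fill each splitter as in Statement 8.

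Extend the path of $f_3$ by the segments delivering $s_3$ to $u$ and $t_3$ to $v$. Extend the path of $f_2$ starting at $u$ by the segment from $s_2$, and the one ending at $v$ by the segment from $t_2$. Join the segments delivering $s_1$ and $t_1$ to $v$. Finally, each of the six terminals is delivered to $o$ exactly once; join these segments according to $L$. The resulting integral multiflow saturates all terminals. •

## 4. Other denominators

**Proof of Theorem 2(i).** By Statement 7, it suffices to find six vertices inducing a graph with a unique perfect matching, other than the dumbbell. The relation between (P) and six-vertex subgraphs is known [Ka2, Hi1]; we include the short argument needed here.

**Claim.** *If $H$ violates (P), then some two vertices that are not twins lie in two common anticliques.*

*Proof.* Suppose not, and let $A,B,C$ violate (P). Note that twins lie in the same anticliques. If some $x$ lies in $A\cap B\cap C$, then every other vertex of a pairwise intersection is a twin of $x$. The three intersections then coincide, a contradiction.

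So $A\cap B\cap C=\emptyset$. Choose $x\in A\cap B$, $y\in B\cap C$ and $y'\in C\cap A$. These vertices are distinct and pairwise nonadjacent, so they lie in an anticlique $B'$. Since $y'\notin B$, we have $B'\ne B$. Then $x$ and $y$ are twins, whence $y\in A\cap B\cap C$, again a contradiction. •

Name the two vertices of the Claim $s_1,s_2$, in such an order that some vertex $t_2$ is adjacent to $s_2$ but not to $s_1$. Let $t_1$ be a neighbour of $s_1$. The union of the two anticliques contains an edge $s_3t_3$, and neither $s_1$ nor $s_2$ has a neighbour in this union. It follows that the six vertices are distinct.

Among them, the only neighbour of $s_1$ is $t_1$. After deleting this pair, the only neighbour of $s_2$ is $t_2$. So the perfect matching is unique. The graph has a vertex of degree one, and hence is not the dumbbell. •

If $H$ is not complete multipartite, it has an edge $s_2t_2$ and a vertex $s_1$ adjacent to neither end. Choosing a neighbour $t_1$ of $s_1$, we get four distinct terminals with

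$$s_1t_1,\ s_2t_2\in U,\qquad s_1s_2,\ s_1t_2\notin U. \tag{8}$$

**Proof of Theorem 2(ii).** Let $k=2h+1$, and choose terminals as in (8). Take $D$ with the drain. Add $k-1$ *links*, each consisting of new vertices $p,q$ and the following edges of capacity $k$:

$$up,\quad pq,\quad qv,\quad s_1p,\quad t_2q.$$

In $D$, the capacity at $t_1$ exceeds that at $s_1$ by $k(k-1)$. By (4), the capacity at $s_2$ exceeds that at $t_2$ by the same amount. So after adding the links, $c(\delta s_i)=c(\delta t_i)$ for $i=1,2$.

Suppose that an integral multiflow saturates all terminals. By (8), all paths from $s_1$ end at $t_1$, and they saturate $t_1$. All other paths join $s_2$ and $t_2$. Orient the paths from $s_i$ to $t_i$, and let $f_1,f_2$ be their flows in $D$. Condition (i) of Statement 6 holds.

In each link, the $2k$ end segments from $s_1$ and $t_2$ must leave through $pu$ and $qv$, so they fill these edges. If $j$ segments from $s_1$ go to $v$, then $j$ segments from $t_2$ go to $u$. All $2j$ of them use $pq$, so $j\le h$. The link therefore contributes the positive odd number $k-2j$ to $\operatorname{div}(f_1+f_2)$ at $u$, and the opposite number at $v$.

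There are $k-1$ links, and $k-1$ is even. Hence

$$\operatorname{div}(c-f_1-f_2)=\theta(\chi_u-\chi_v),$$

where $\theta$ is odd and $\theta\le k-(k-1)=1$. The flow $c-f_1-f_2$ is nonnegative, and $D$ has no directed path from $v$ to $u$. So $\theta\ge0$, which gives $\theta=1$. By Statement 6, $\Phi$ is satisfiable.

Conversely, let $\Phi$ be satisfiable, and take $f_1,f_3$ from Statement 5. Increase $f_1$ by $(k-1)(h+1)$ units along $uz't_1$ and by $(k-1)h$ units along $vz't_1$. Then $f_2:=c-f_1-f_3$ is nonnegative. Its divergence vanishes outside $\{s_2,t_2,u,v\}$, and

$$\operatorname{div}f_2(u)=-(k-1)h,\qquad \operatorname{div}f_2(v)=-(k-1)(h+1).$$

Decompose $f_1$ and $f_2$ into paths. Taking $j=h$ in every link supplies exactly the segments needed to extend these paths to $s_1$ and $t_2$. The resulting multiflow saturates all terminals. •

## 5. Weighted node demands

Denote the centres of the two stars of $H_8$ by $t_1,t_2$, and their sets of leaves by $S_i=\{s_i,x_i,y_i\}$. The anticliques of $H_8$ form the two partitions

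$$\{S_1\cup S_2,\ \{t_1,t_2\}\}\qquad\text{and}\qquad\{S_1\cup\{t_2\},\ S_2\cup\{t_1\}\}.$$

Thus $Q$ is the intersection considered in [SS] for these partitions.

**Proof of Theorem 3(i).** Let $G$ have the eight terminals and four further vertices $q_1,\dots,q_4$. Its edges, all of capacity 1, are:

- the edges of the circuit $q_1q_2q_3q_4$;
- the edges $s_1q_1,\ s_1q_3,\ t_1q_2,\ t_1q_4,\ s_2q_1,\ t_2q_3,\ s_2t_2$;
- the edges of the paths $q_2x_1t_1$, $\ q_4x_2t_2$ and $t_1y_1y_2t_2$.

The vertices of $S_1\cup S_2$ have degree 2, and the others have degree 4. Taking $X$ to be a single terminal in (3), we see that each $r\in Q$ satisfies

$$r(s_1)+r(s_2)+r(t_1)+r(t_2)\le12. \tag{9}$$

Give value 1 to the one-edge paths $x_1t_1,\ y_1t_1,\ x_2t_2,\ y_2t_2,\ s_2t_2$. Give value $1/2$ to the six paths $s_1q_iq_jt_1$ and $s_2q_1q_jq_3t_2$, where $i\in\{1,3\}$ and $j\in\{2,4\}$. This multiflow attains equality in (9). Hence so does some vertex of $Q$.

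Suppose that an integral multiflow attains equality in (9). It saturates $s_1,s_2,t_1,t_2$, so four paths end at $t_i$, exactly two of them coming from $s_i$.

The path using $y_it_i$ cannot pass through the other centre, so it consists of that edge alone. For the same reason no other path starts at $y_i$. Hence exactly one path starts at $x_i$. Since $x_i$ has degree 2 and the edge $x_it_i$ is used, this path is that edge. So $x_1q_2$ and $x_2q_4$ are unused.

One path from $s_2$ is the edge $s_2t_2$. The other must be $s_2q_1q_jq_3t_2$ for some $j\in\{2,4\}$. Then no path can use $q_jt_1$, although $t_1$ is saturated; a contradiction. •

**Proof of Theorem 3(ii) and (iii).** For (iii), choose terminals as in (8) and add twins $x_i,y_i$ of $s_i$ for $i=1,2$. Put $S_i:=\{s_i,x_i,y_i\}$. These eight terminals induce $H_8$, possibly with additional edges from $t_1$ to $S_2\cup\{t_2\}$. In both parts the network will use only these terminals.

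Call an integral multiflow *full* if it saturates $s_1,s_2,t_1,t_2$ and each of its paths joins $S_i$ to $t_i$ for some $i$. We first express fullness by weights, writing $r$ for $r_\lambda$.

In (ii), give weight $b$ to $s_1,s_2,t_1,t_2$ and weight $a$ to the other terminals. Every path has exactly one end in $\{t_1,t_2\}$, so

$$w\cdot r=(a+b)\bigl(r(t_1)+r(t_2)\bigr)+(b-a)\bigl(r(s_1)+r(s_2)\bigr).$$

Both coefficients are positive. Replacing each $r(s)$ by $c(\delta s)$ gives an upper bound that is attained exactly by the full multiflows.

In (iii), choose $w$ so that

$$w\cdot r=r(S_1)+r(t_2)+r(s_1)+r(s_2).$$

Here $r(S_1)\le r(t_1)\le c(\delta t_1)$, and the first inequality is an equality exactly when all paths from $t_1$ end in $S_1$. So the bound $c(\delta t_1)+c(\delta t_2)+c(\delta s_1)+c(\delta s_2)$ is again attained exactly by the full multiflows.

Now take $D$ for $k=2$, without bypass or drain. Add a nonterminal vertex $o$, a $(t_1,t_2,s_1)$-splitter with outlets $v,o$, and the following edges of capacity 2:

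$$ot_1,\quad oy_1,\quad oy_2,\quad vx_1,\quad ux_2.$$

Suppose that a full multiflow exists. By Statement 8, the splitter delivers $t_1,t_2$ to $v$. For $i=1,2$, the paths meeting an inner vertex of $D$ therefore have $d_i+1$ ends at $t_i$, $d_i$ ends at $s_i$, and none at $y_i$. So exactly one of them starts at $x_i$.

Orient these paths towards $t_1,t_2$. The path from $x_1$ enters $D$ at $v$, and the path from $x_2$ enters at $u$. Hence the resulting flows satisfy (7), and $\Phi$ is satisfiable by Statement 6.

Conversely, let $\Phi$ be satisfiable. As in the proof of Theorem 1, there are nonnegative flows $f_1,f_2$ with $f_1+f_2\le c$ that satisfy (7). Decompose them into paths, and fill the splitter as in Statement 8.

Extend the path of $f_2$ starting at $u$ by the edge $x_2u$, and the one ending at $v$ by the segment from $t_2$. Join the segment delivering $t_1$ to $v$ with the edge $vx_1$. At $o$, join the segment from $s_1$ with $ot_1$ and the segment from $t_2$ with $oy_2$, and add the path $y_1ot_1$. This multiflow is full. •

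**Proof of Theorem 4.** First let $H$ be complete multipartite. Since $T$ is fixed and capacities are unary, there are polynomially many integer vectors $r$ with $0\le r(s)\le c(\delta s)$. We test each of them as follows. For each class $A$ of $H$, add a new vertex joined to every $s\in A$ by an edge of capacity $r(s)$. Then $r$ comes from an integral multiflow exactly when $r(T)/2$ paths joining distinct new vertices can be packed in the enlarged network. This is Mader's problem, which is polynomially solvable.

Next let $|T|\le5$. Let $g$ assign a nonnegative integer demand to every pair of distinct terminals. We use the following theorem of Karzanov [Ka1]: if the demands can be routed fractionally and $c(\delta x)+g(\delta x)$ is even at every vertex $x$, then they can be routed integrally.

Enumerate all $g$ satisfying these hypotheses, testing fractional feasibility by linear programming, and maximize

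$$\sum_{st\in U}\max\{0,\,w(s)+w(t)\}\,g(st). \tag{10}$$

The maximum is at most the optimum of (2). Indeed, we can route $g$ integrally and discard the paths whose ends are nonadjacent in $H$ or have negative total weight.

Conversely, the capacities left unused by an integral multiflow $\lambda$ are inner eulerian. They therefore admit a packing of paths pairing up the terminals of odd residual degree. Adding these paths to $\lambda$ yields demands $g$ that satisfy the hypotheses, and for which (10) is at least $w\cdot r_\lambda$.

Finally, let $|T|\ge6$ and let $H$ not be complete multipartite. Choose terminals as in (8), and take the network from the proof of Theorem 2(ii) with $k=1$. It has no links, and by (4) its only inner vertices of odd degree are $u$ and $v$. Let $u,v$ be two further terminals of $H$; then $c$ is inner eulerian.

Give $u,v$ weight $-1$, and all other terminals weight 1. An integral multiflow has weight

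$$c(\delta s_1)+c(\delta t_1)+c(\delta s_2)+c(\delta t_2)$$

if and only if it saturates these four terminals and has no path ending at $u$ or $v$; otherwise its weight is smaller. By the proof of Theorem 2(ii), such a multiflow exists if and only if $\Phi$ is satisfiable. •
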